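# Learning Hawkes Networks from Event Counts in Polynomial Time and at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the excitation network of a Hawkes process is difficult when only the number of events in a time window is recorded, since counts do not show which event came first. We give a polynomial-time algorithm that learns sparse Hawkes networks from such counts. It allows cycles and self-excitation, and it needs no faithfulness, genericity or rank condition. Consider a stable network of bounded degree on $d$ nodes, observed in windows that are long compared with the delays and contain about $T$ events per node. We show that $O((T^{O(1)}+T^2\varepsilon^{-6})\log d)$ windows suffice to estimate every edge weight to within $\varepsilon$, with no false edges. We also show that $\Omega(T^2\varepsilon^{-6}\log d)$ windows are necessary, so the rate is optimal. The same algorithm learns networks of unbounded degree in quasi-polynomial time.

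## 1 Introduction

**Motivation.** In a multivariate Hawkes process, each event at node $j$ triggers on average $G_{ij}$ events at node $i$. The matrix $G$ is used to describe causal influence in social networks, finance, neuroscience and network maintenance. Most methods for learning it rely on a cause being recorded before its effect. This information is lost when the data are daily or weekly totals, or when clock errors exceed the delays.

Achab et al. (2018) proposed to recover $G$ from the cumulants of counts over long windows, and Qiao et al. (2023) proposed to fit the counts by a structural model with instantaneous effects. Both methods use local search on a non-convex objective. To our knowledge, it has remained open whether any efficient algorithm provably learns the network from counts alone, and how many samples the task requires.

**Contribution.** We answer both questions for sparse networks. Let $m$ be the maximum Markov blanket size and $T$ the window length. If the windows are long compared with the delays, then

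$$n=O\Big(\big((mT)^{O(\log m)}+m^6T^2\varepsilon^{-6}\big)\log(d/\delta)\Big)$$

independent count vectors suffice to estimate $G$ to entrywise error $\varepsilon$ with probability $1-\delta$ (Theorem 1). Our algorithm consists of linear programs and closed-form updates, and it runs in time polynomial in $d$ and $n$.

The first term does not depend on $\varepsilon$. The dependence of the second term on $T$, $\varepsilon$ and $d$ is optimal, already for $m=3$ (Theorem 2). Thus, for bounded degree, instantaneous effects and large $n$, the minimax error is of order $(T^2\log d/n)^{1/6}$. Taking $m=d$ gives a quasi-polynomial algorithm with no sparsity assumption.

## 2 Related Work

We first discuss methods that use event times, then methods that use counts, and finally the tools used in our proofs.

Hansen et al. (2015) give Lasso guarantees for Hawkes processes with observed event times, and Linkerhägner et al. (2026) study how long a process must be observed to recover its network. Mossel and Sridhar (2026) efficiently learn bounded-degree networks from a polylogarithmic observation period, and their method tolerates some imprecision in the event times. These results use temporal information. Ours hold even when an event and all its descendants carry the same timestamp.

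Jovanović et al. (2015) derived the integrated cumulants of a Hawkes process. Achab et al. (2018) match cumulants of order at most three. Their consistency theorem is for fixed $d$, assumes that the matching equations have a unique solution, and concerns the global minimizer of a non-convex polynomial. Trouleau et al. (2021) showed that the cumulants are invariant under random shifts of the timestamps. Jung and Lee (2026) study local identification from cumulants in the presence of a common signal. Qiao et al. (2023) prove identifiability of instantaneous effects under acyclicity and faithfulness, and they search for the graph by hill climbing. Qiao et al. (2024) use cumulants to orient edges in a related acyclic model.

For Gaussian Bayesian networks with equal noise variances, Ghoshal and Honorio (2017) use the fact that the precision matrix is a quadratic function of the weights supported on Markov blankets. They estimate it from $O(\log d)$ samples with the CLIME program of Cai et al. (2011). The degree-one case of Lemma 1 is the analogous quadratic expression, and Lemma 3 extends this estimation step to all orders. Their decoding step removes terminal vertices and so needs acyclicity.

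The inverse map in Lemma 1 is the gradient of the large-deviation rate function; see Bordenave and Torrisi (2007) for the case of one node. We also use formulas of Good for total progeny (1960) and for cumulants (1975). A rate of $n^{-1/6}$ likewise occurs for two-component mixtures whose components may nearly coincide (Heinrich and Kahn, 2018).

## 3 Preliminaries

For a matrix $A$, we write $A_l$ for its $l$-th row, $|A|_\infty$ for its largest absolute entry, and $\|A\|$ for the largest $\ell_1$-norm of any row or column. The standard basis vectors are $e_l$, and $\circ$ is the entrywise product.

To *threshold at $\eta$* means to set to zero all entries of absolute value at most $\eta$. If an estimate has entrywise error at most $\eta$, then after thresholding its error is at most $2\eta$ and its support lies in the true support.

We use the cluster form of the Hawkes process (Hawkes and Oakes, 1974).

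**Definition 1 (Hawkes network).** Spontaneous events of type $i\in[d]$ arrive as a Poisson process of rate $\mu_i$ on $\mathbb R$. Every event of type $j$ independently has $\mathrm{Poisson}(G_{ij})$ children of type $i$. Each child follows its parent after an independent nonnegative delay, and each event time is recorded with an independent error. The laws of the delays and errors are unknown and may depend on the types. Their mean absolute values are at most $\tau\ge0$.

A sample $X\in\mathbb N^d$ lists the number of events of each type recorded in $(0,T]$, where $T\geq 1$ and $d\ge2$. The problem is to estimate $G$ from $n$ independent samples. The case $\tau=0$ is the model with instantaneous effects.

Let $W^i\in\mathbb N^d$ count, by type, an event of type $i$ together with all its descendants. Let $|W^i|$ be the size of this *cluster*. Put

$$K(\theta)=\sum_i\mu_i\big(\mathbb E\,e^{\theta\cdot W^i}-1\big),\qquad \kappa_{a_1\dots a_r}=\sum_i\mu_i\,\mathbb E\big[W^i_{a_1}\cdots W^i_{a_r}\big].$$

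The derivatives $\kappa$ of $K$ at $0$ are the *integrated cumulants*. Those of order one are the mean rates $\lambda=(I-G)^{-1}\mu$, and those of order two form a matrix $\Sigma$. It is convenient to estimate

$$P_{ij}=G_{ij}\lambda_j/\lambda_i ,$$

the fraction of type-$i$ events whose parent has type $j$.

### 3.1 Assumptions

**Assumption 1 (Stability).** For a known $\gamma\in(0,1/2]$ and all $i$, we have $\gamma\le\mu_i\le\lambda_i\le1$ and $\mathbb E|W^i|\le1/\gamma$.

The bound $\lambda_i\le1$ fixes the unit of time, so a window contains about $T$ events per node.

The network has an edge $j\to i$ when $G_{ij}>0$. The *Markov blanket* of $i$ consists of $i$, its parents, its children, and the parents of its children.

**Assumption 2 (Sparsity).** For a known $m\geq2$, every Markov blanket has at most $m$ nodes.

Assumption 2 always holds with $m=d$. Throughout, $O(\cdot)$ hides constants that depend only on $\gamma$, and $C$ denotes a sufficiently large such constant, which may change between occurrences.

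The row sums of $P$ are $1-\mu_i/\lambda_i\le1-\gamma$, and the column sums of $(I-G)^{-1}$ are $\mathbb E|W^i|$. Hence

$$\|P\|\le\|(I-P)^{-1}\|\le\gamma^{-2}.\tag{1}$$

## 4 Results

The cumulants depend on paths of every length in the network. We begin by converting them into local quantities. For a matrix $Q$ and a function $f$ of a row vector $p\in\mathbb R^d$, define

$$L_Q(f)=\sum_l\lambda_l\big[f(Q_l)+\nabla f(Q_l)\cdot(e_l-Q_l)\big].$$

For a function $g$, define the vector $M_Q(g)$ by

$$M_Q(g)_j=L_Q(p_j\,g)=\lambda_j\,g(Q_j)+\sum_l\lambda_lQ_{lj}\,\nabla g(Q_l)\cdot(e_l-Q_l).\tag{2}$$

We abbreviate $M=M_P$.

**Lemma 1.** *Near $z=0$, the equation $\nabla K(\theta)=\lambda\circ(\mathbf 1+z)$ has an analytic solution $\theta(z)$ with $\theta(0)=0$. For every monomial $g=p_{i_1}\cdots p_{i_r}$ with $r\ge1$,*

$$\lambda_j\frac{\partial^r\theta_j}{\partial z_{i_1}\cdots\partial z_{i_r}}(0)=(-1)^{r-1}(r-1)!\,\big(\lambda_jg(e_j)-M(g)_j\big).\tag{3}$$

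*The vector $M(g)$ is supported on the Markov blanket of $i_1$, and $\|M(g)\|_1=O(r)$.*

All proofs are in Appendix A.

Our algorithm estimates the cumulants and converts them into estimates of $M$. It reads a rough estimate of $P$ from cumulants of order $O(\log m)$, and then refines it using cumulants of order at most four. The following subsections treat these steps in turn.

### 4.1 Estimating the cumulants

**Lemma 2.** *Let $k\ge2$, $\zeta\in(0,1)$ and $\delta\in(0,1/2)$. Suppose that*

$$n\ge(Ck)^{Ck}\,T^{k-2}\zeta^{-2}\log(d/\delta),\qquad T\ge(Ck)^{k+1}\tau/\zeta .$$

*Then there are estimators of the integrated cumulants of order at most $k$ that all have error at most $\zeta$, with probability at least $1-\delta$. Each can be computed in time polynomial in $n$.*

### 4.2 Estimating the vectors $M(g)$

By Lemma 1, each derivative of $\theta$ at $0$ is an $m$-sparse vector. It also solves a linear system with matrix $\Sigma$ whose right-hand side involves only lower derivatives. We solve these systems in order by constrained $\ell_1$-minimization.

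**Lemma 3.** *Let $\Gamma=Cmk^6$. Suppose that the cumulants of order at most $k$ are known to within $\zeta\le\Gamma^{-k}$. For every monomial $g$ of degree $r\in[1,k-1]$, we can compute $\widehat M(g)$ such that*

$$\|\widehat M(g)-M(g)\|_1=O(\Gamma^r\zeta).$$

*The computation uses $d(mk)^{O(k)}$ cumulants and at most $2^k$ linear programs in $O(d)$ variables.*

We set $\widehat M(1)=\hat\lambda$ and extend $\widehat M$ linearly to polynomials.

### 4.3 An initial estimate

The first term of (2) evaluates $g$ at row $j$, while the second mixes in the rows of all children of $j$. We choose $g$ so that the second term nearly vanishes.

For a small $\beta>0$, let $N_j=\{j\}\cup\{l:\widehat\Sigma_{lj}\ge\gamma\beta/2\}$. To estimate row $j$, put

$$B=\bigcup_{i\in N_j}N_i,\qquad \pi(p)=1-\sum_{l\in B}p_l,\qquad q_i(p)=\frac{p_i}{\pi(p)},\qquad q_{li}=q_i(P_l).$$

Differentiating gives $\nabla q_i(p)\cdot(e_l-p)=\mathbf 1[l=i]/\pi-\mathbf 1[l\notin B]\,p_i/\pi^2$. Therefore, for every univariate polynomial $\varphi$,

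$$M(\varphi(q_i))_a=\lambda_a\varphi(q_{ai})+\lambda_iq_{ia}\varphi'(q_{ii})-\sum_{l\notin B}\lambda_lq_{la}q_{li}\varphi'(q_{li}).\tag{4}$$

For $a,i\in N_j$ the last sum is small. Taking $a=i$ and $\varphi(t)=t$ then reveals $q_{ii}$. Taking $a=j$ and $\varphi(t)=(t-q_{ii})^3$ removes the middle term and reveals $q_{ji}$.

Since $q_i$ is not a polynomial, we replace it by $\tilde q_i=p_i\sum_{s=0}^{\nu-1}(1-\pi)^s$. For $i\in N_j$ we compute

$$c_i=\frac{\widehat M(\tilde q_i)_i}{2\hat\lambda_i},\qquad \hat q_{ji}=c_i+\Big(\frac{\widehat M\big((\tilde q_i-c_i)^3\big)_j}{\hat\lambda_j}\Big)^{1/3}.$$

We threshold the $\hat q_{ji}$ at $C\beta^{1/3}$ and put $\hat q_{ji}=0$ for $i\notin N_j$. The initial estimate is

$$\widetilde P_{ji}=\frac{\hat q_{ji}}{1+\sum_a\hat q_{ja}}.$$

**Lemma 4.** *Given $\Delta\in(0,1)$, take $\beta=(\Delta/(Cm^2))^3$ and $\nu=\lceil C\log(1/\beta)\rceil$. If the cumulants of order at most $3\nu+1$ are known to within $\beta^{C\nu}$, then $\|\widetilde P-P\|\le\Delta$.*

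### 4.4 Refining the estimate

Lemma 4 needs cumulants of higher order as the accuracy increases, so we use it only once. Linearization cannot finish the task, because the derivative of $Q\mapsto L_Q$ is singular when two rows coincide. We therefore follow each linear step with a cube-root step.

Let $\widehat M_Q$ denote (2) with $\hat\lambda$ in place of $\lambda$. The procedure $\mathrm{Refine}(\widetilde P,\Delta)$ has three steps.

1. *Linear step.* Let $\widehat M^{\rm lin}_Q$ be the first-order Taylor expansion of $Q\mapsto\widehat M_Q$ at $\widetilde P$. By linear programming, find $Q$ such that $\|Q-\widetilde P\|\le\Delta$ and
$$\|\widehat M^{\rm lin}_Q(g)-\widehat M(g)\|_1\le C\Delta^2\quad\text{for all monomials $g$ of degree 1, 2 or 3.}$$

2. *Cube-root step.* Put $S=(I-Q)^{-1}-I$, $y=p(I-Q)^{-1}$ and $\sigma_{ji}=S_{ji}-S_{ii}$. For $j\ne i$, expand
$$f_{ij}=(y_i-S_{ii})^3(y_j-S_{ij})$$
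in monomials of $p$. Drop its affine part, and replace each remaining monomial $p_ag$ by $\widehat M(g)_a-\widehat M_Q(g)_a$. Call the resulting number $\hat u_{ij}$. Set
$$\widehat E_{ji}=\big(\sigma_{ji}^3+\hat u_{ij}/\hat\lambda_j\big)^{1/3}-\sigma_{ji},\qquad\widehat E_{ii}=0.$$

3. *Update.* Return $Q+\widehat E(I-Q)$, thresholded at $C_1\Delta^{10/9}$.

**Lemma 5.** *There is a constant $C_1=C_1(\gamma)$ with the following property. Let $\|\widetilde P-P\|\le\Delta\le\Delta_0:=(4C_1m)^{-9}$. Suppose that $\|\hat\lambda-\lambda\|_\infty\le\Delta^{10/3}$, and that $\|\widehat M(g)-M(g)\|_1\le\Delta^{10/3}$ for all monomials of degree 1, 2 or 3. Then $P^+=\mathrm{Refine}(\widetilde P,\Delta)$ satisfies*

$$\operatorname{supp}P^+\subseteq\operatorname{supp}P,\qquad|P^+-P|_\infty\le2C_1\Delta^{10/9},\qquad\|P^+-P\|\le\Delta/2 .$$

### 4.5 Our algorithm

> **Algorithm 1.** Learning a Hawkes network from counts.
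>
> **Input:** $n$ count vectors and the parameters $T,\gamma,m,\varepsilon,\delta$.
>
> 1. Set $\Delta\leftarrow\Delta_0$ and $\varepsilon'\leftarrow\min(\varepsilon/C,\ \Delta_0^{10/9})$.
> 2. Compute $\widetilde P$ as in Lemma 4, with target accuracy $\Delta_0$.
> 3. Compute $\hat\lambda$ and $\widehat M$ from Lemmas 2 and 3, with $k=4$ and $\zeta=\varepsilon'^3/(Cm^3)$.
> 4. Set $\widetilde P\leftarrow\mathrm{Refine}(\widetilde P,\Delta)$.
> 5. If $\Delta^{10/9}>\varepsilon'$, halve $\Delta$ and return to line 4.
>
> **Output:** $\widehat G_{ij}=\hat\lambda_i\widetilde P_{ij}/\hat\lambda_j$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2)$. Suppose that*

$$n\ge C\Big((mT)^{C\log m}+\frac{m^6T^2}{\varepsilon^6}\Big)\log\frac d\delta,\qquad T\ge C\tau\Big(m^{C\log m}+\frac{m^3}{\varepsilon^3}\Big).$$

*Then, with probability at least $1-\delta$, Algorithm 1 runs in time polynomial in $d$ and $n$, and its output satisfies*

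$$|\widehat G-G|_\infty\le\varepsilon,\qquad\operatorname{supp}\widehat G\subseteq\operatorname{supp}G.$$

*In particular, it recovers the directed graph exactly when every edge weight exceeds $\varepsilon$.*

**Remark 1.** The condition on $T$ is empty when $\tau=0$. If the counts come in consecutive bins that are too short, adjacent bins can be added together. Appendix B treats the running time and windows taken from a single run.

### 4.6 A matching lower bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge48$, $m\ge3$, $T\ge1$ and $\varepsilon\le c$. Suppose that an estimator achieves $|\widehat G-G|_\infty\le\varepsilon$ with probability at least $1/2$ on every network with $\tau=0$ that satisfies Assumptions 1 and 2. Then*

$$n\ge c\,T^2\varepsilon^{-6}\log d .$$

For fixed $m$ and $\gamma$, the two theorems agree up to a constant factor once $\varepsilon$ is below a fixed inverse power of $T$.

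**Concluding remarks.** The only superpolynomial cost in Theorem 1 comes from the initial estimate. We do not know whether it can be made polynomial in $m$, which would give a polynomial-time algorithm for dense networks. We have not optimized the powers of $m$, and we do not claim that the condition on $T/\tau$ is sharp.

## Appendix A: Detailed Proofs

We first record bounds on clusters that do not depend on $d$. Put $s_i(\theta)=\mathbb E\,e^{\theta\cdot W^i}$. Conditioning on the first generation gives

$$s_j=\exp\Big(\theta_j+\sum_lG_{lj}(s_l-1)\Big).\tag{5}$$

Let $W^i_{a,u}$ count the type-$a$ events in generation $u$ of the cluster. By the Mecke formula, each event on a specified line of descent carries an independent ordinary cluster in addition to that line. Hence

$$\sum_i\mu_i\,\mathbb E\big[W^i_{a,u}\,e^{\theta\cdot W^i}\big]=\big((\operatorname{diag}(s)G)^u\operatorname{diag}(s)\,\mu\big)_a .\tag{6}$$

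**Lemma 6.** *For all $a$ and all $r\ge1$,*

$$\sum_i\mu_i\sum_{u\ge0}(u+1)\,\mathbb E\big[W^i_{a,u}|W^i|^{r-1}\big]\le(Cr)^r.\tag{7}$$

*Consequently, cumulants of order $r$ are at most $(Cr)^r$, and $\|\Sigma\|=O(1)$. Moreover, $\Sigma_{ij}\ge\gamma\max(P_{ij},P_{ji})$.*

*Proof.* Let $t_0=\gamma^2/4$ and $w_i=\mathbb E|W^i|$, so that $w=\mathbf 1+G^\top w$. We claim that $s_i(t_0\mathbf 1)\le1+2t_0w_i$. Substituting this bound into the right side of (5) gives

$$e^{2t_0w_j-t_0}\le1+2t_0w_j-t_0+(2t_0w_j)^2\le1+2t_0w_j .$$

The claim follows by induction on the number of generations and monotone convergence. In particular, $s_i(t_0\mathbf 1)\le1+\gamma/2$.

We have $\mu\le\lambda$ and $G\lambda\le(1-\gamma)\lambda$. So at $\theta=t_0\mathbf 1$, the quantity (6) is at most $(1+\gamma/2)^{u+1}(1-\gamma)^u\le2(1-\gamma/2)^u$. Now use $|W|^{r-1}\le(r-1)!\,t_0^{1-r}e^{t_0|W|}$ and sum over $u$. This proves (7) and its two consequences.

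Finally, $W_iW_j$ is at least the number of type-$i$ events with a type-$j$ parent. Thus $\Sigma_{ij}\ge G_{ij}\lambda_j=\lambda_iP_{ij}\ge\gamma P_{ij}$, and $\Sigma$ is symmetric. ∎

**Proof of Lemma 1.** Let $\theta$ be near $0$ and let $x=\nabla K(\theta)$. Summing (6) over $u$ gives $x=s\circ(\mu+Gx)$. Write $x=\lambda\circ(\mathbf 1+z)$ and $h=Pz$. Then $\mu+Gx=\lambda\circ(\mathbf 1+h)$, so $s_l=(1+z_l)/(1+h_l)$. Substituting in (5) and using $\lambda_jG_{lj}=\lambda_lP_{lj}$, we get

$$\begin{aligned}\lambda_j\theta_j&=\lambda_j\log(1+z_j)-\lambda_j\log(1+h_j)-\sum_l\lambda_lP_{lj}\frac{z_l-h_l}{1+h_l}\\&=\lambda_j\log(1+z_j)-M\big(\log(1+z\cdot p)\big)_j .\end{aligned}$$

This is an analytic left inverse of $\theta\mapsto z$, and hence its local inverse. Differentiating at $z=0$ gives (3).

For a monomial $g$ of degree $r$, Euler's identity turns (2) into

$$M_Q(g)=\sum_l\lambda_l\Big[g(Q_l)\,e_l+\big(\partial_lg(Q_l)-r\,g(Q_l)\big)Q_l\Big].\tag{8}$$

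Take $Q=P$. The $l$-th term vanishes unless $l$ is $i_1$ or a child of $i_1$, and it is supported on $l$ and the parents of $l$. This proves the claim about the support. For the norm, note that $\|P_l\|_1\le1$, that $\sum_l\partial_lg(P_l)\le r$, and that $\sum_lg(P_l)\le\sum_lP_{li_1}=O(1)$. ∎

**Proof of Lemma 2.** The clusters form a Poisson process. Integrating over the time of the spontaneous event gives

$$\operatorname{cum}(X_{a_1},\dots,X_{a_r})=\sum_i\mu_i\,\mathbb E\sum_{v_1,\dots,v_r}\big(T-\operatorname{diam}(v_1,\dots,v_r)\big)_+ .$$

Here $v_s$ ranges over the type-$a_s$ events in a cluster started at type $i$, and the diameter refers to recorded times. Given the family tree, the expected diameter is at most $\tau\sum_s(1+\text{generation of }v_s)$. By (7),

$$0\le\kappa_{a_1\dots a_r}-T^{-1}\operatorname{cum}(X_{a_1},\dots,X_{a_r})\le(Cr)^{r+1}\tau/T .$$

For $r\le k$, this bias is at most $\zeta/2$.

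The same formula shows that the order-$r$ cumulants of $X$ lie in $[0,T(Cr)^r]$. A central moment is a sum, over partitions without singletons, of products of cumulants. Hence

$$\mathbb E(X_a-\mathbb EX_a)^{2r}\le(Cr)^{4r}T^r.\tag{9}$$

For $r\ge2$, take independent samples $X^{(1)},\dots,X^{(r)}$ and a primitive $r$-th root of unity $\omega$. Put $Z=\sum_t\omega^tX^{(t)}$. The cumulants of $Z$ of order below $r$ vanish, and those of order $r$ are $r$ times those of $X$. Therefore $\operatorname{Re}(Z_{a_1}\cdots Z_{a_r})/(rT)$ is unbiased for $T^{-1}\operatorname{cum}(X_{a_1},\dots,X_{a_r})$ (Good, 1975).

Since $\sum_t\omega^t=0$, centering the samples does not change $Z$. Hölder's inequality and (9) then bound the variance of this estimator by $(Cr)^{6r}T^{r-2}$. For $r=1$ we use $X_a/T$, whose variance is $O(1)$.

Split the samples into $O(k\log(d/\delta))$ groups, average these estimators within each group, and take the median. By Chebyshev's inequality, each group average is within $\zeta/2$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound over the at most $kd^k$ index tuples finish the proof. ∎

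**Proof of Lemma 3.** Let $g=p_{i_1}\cdots p_{i_r}$. For nonempty $A\subseteq[r]$, let $\theta_A$ be the derivative of $\theta$ at $0$ in the variables $z_{i_t}$, $t\in A$. By Lemma 1, $\theta_A$ is $m$-sparse and $\|\theta_A\|_1+1\le(Ck)^{|A|}$.

Differentiating $\nabla K(\theta(z))=\lambda\circ(\mathbf 1+z)$ gives $\Sigma\theta_A=b_A$, where

$$b_{\{t\}}=\lambda_{i_t}e_{i_t},\qquad b_A=-\sum_{\{A_1,\dots,A_u\}}\kappa[\theta_{A_1},\dots,\theta_{A_u}]\quad(|A|\ge2).$$

The sum is over partitions of $A$ into $u\ge2$ blocks, and $\kappa[\cdots]$ contracts the order-$(u+1)$ cumulant tensor with $u$ vectors. The singleton case shows that each column of the symmetric matrix $\Sigma^{-1}$ has $\ell_1$-norm $O(1)$. So $\|\Sigma^{-1}\|\le C_0$ for a constant $C_0$.

We construct $m$-sparse vectors with $\|\hat\theta_A-\theta_A\|_1\le\Gamma^{|A|}\zeta\le1$, by induction on $a=|A|$. Form $\hat b_A$ by substituting the estimates already computed. Its error has two sources.

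- *Errors in the cumulants.* There are at most $k^a$ partitions, so these contribute at most $k^a(Ck)^a\zeta$ to each entry.
- *The error in one block of size $s<a$.* There are at most $k^{a-s}$ such blocks, and at most $k^{a-s}$ partitions contain each of them. The cumulant has order at most $a-s+2\le3(a-s)$, and the other blocks contribute a factor of at most $(Ck)^{a-s}$. The total is at most $(Ck)^{6(a-s)}\Gamma^s\zeta$.

Thus, with $Y=(Ck)^6$ and any $\Gamma\ge2Y$,

$$\|\hat b_A-b_A\|_\infty+\zeta\|\theta_A\|_1\le\zeta\sum_{s=0}^{a-1}Y^{a-s}\Gamma^s\le2Y\Gamma^{a-1}\zeta=:\eta .$$

Let $v$ minimize $\|v\|_1$ subject to $\|\widehat\Sigma v-\hat b_A\|_\infty\le\eta$. The vector $\theta_A$ is feasible, so $\|v\|_1\le\|\theta_A\|_1$. It follows that $\|\Sigma(v-\theta_A)\|_\infty\le2\eta$, and hence $\|v-\theta_A\|_\infty\le2C_0\eta$.

Let $\hat\theta_A$ be $v$ thresholded at $2C_0\eta$. It is $m$-sparse, and its $\ell_1$-error is at most $4C_0m\eta$. This is at most $\Gamma^a\zeta$ when $\Gamma\ge8C_0mY$, which completes the induction.

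Finally, put $\widehat M(g)_j=\hat\lambda_j\big(g(e_j)+(-1)^r\hat\theta_{[r],j}/(r-1)!\big)$. The error bound follows from (3). The bound on the number of cumulants holds because every contraction is with $m$-sparse vectors. ∎

**Proof of Lemma 4.** The cumulant errors are at most $\gamma\beta/4$. By Lemma 6, $|N_j|=O(1/\beta)$, and $l\notin N_j$ implies $\max(P_{lj},P_{jl})<\beta$.

Fix $j$, and let $a,i\in N_j$. Since $\pi(P_l)\ge\gamma$, we have $q_{li}\le P_{li}/\gamma$. Let $\varphi$ have degree at most three and coefficients $O(1)$. We bound three errors.

*Nodes outside $B$.* Since $N_a\subseteq B$, the last sum in (4) is $O(\beta\sum_lP_{li})=O(\beta)$.

*Truncation.* We have $\tilde q_i=q_i\,(1-(1-\pi)^\nu)$. At every row of $P$, the functions $\varphi(\tilde q_i)$ and $\varphi(q_i)$ therefore differ by $O(\nu(1-\gamma)^{\nu-1})=O(\beta)$, and so do their partial derivatives. By (1), (2) and $\|e_l-P_l\|_1\le2$, each entry of $M$ changes by $O(\beta)$.

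*Estimation.* Since $|B|=O(\beta^{-2})$, the polynomial $\varphi(\tilde q_i)$ has $\beta^{-O(\nu)}$ monomials, of degree at most $3\nu$. Its coefficients have $\ell_1$-norm $\beta^{-O(\nu)}$. For $k=3\nu+1$ we also have $\Gamma^k=\beta^{-O(\nu)}$. So Lemma 3 bounds the estimation error by $\beta$.

Together, these give

$$\widehat M(\varphi(\tilde q_i))_a=\lambda_a\varphi(q_{ai})+\lambda_iq_{ia}\varphi'(q_{ii})+O(\beta).$$

With $a=i$ and $\varphi(t)=t$, we get $c_i=q_{ii}+O(\beta)$. With $a=j$ and $\varphi(t)=(t-c_i)^3$, we get $(\hat q_{ji}-c_i)^3=(q_{ji}-c_i)^3+O(\beta)$ before thresholding. Since $|x^3-x'^3|\ge|x-x'|^3/4$, it follows that $\hat q_{ji}=q_{ji}+O(\beta^{1/3})$. The same bound holds for $i\notin N_j$, where $q_{ji}=O(\beta)$.

After thresholding, the $\hat q_{ji}$ are nonnegative and vanish wherever $P_{ji}=0$. Now $P_{ji}=q_{ji}/(1+\sum_{a\in B}q_{ja})$, and each row and column of $P$ has at most $m$ nonzero entries. Hence $|\widetilde P-P|_\infty=O(m\beta^{1/3})$ and $\|\widetilde P-P\|=O(m^2\beta^{1/3})\le\Delta$. ∎

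**Proof of Lemma 5.** Taking $C_1$ large ensures $\Delta\le\gamma^2/4$.

*Step 1: the linear program.* Let $\|Q-\widetilde P\|\le\Delta$, and let $g$ be a monomial of degree 1, 2 or 3. Let $\eta_l$ be the sum of $|Q_{li}-\widetilde P_{li}|$ over the variables $p_i$ that occur in $g$. Then $\sum_l\eta_l\le3\Delta$.

Linearizing the $l$-th term of (8) at $\widetilde P$ leaves an $\ell_1$-error of $O(\eta_l^2+\eta_l\Delta)$. Replacing $\lambda$ by $\hat\lambda$ changes (8) by $O(\|\hat\lambda-\lambda\|_\infty)$ in $\ell_1$-norm, because $\|Q\|=O(1)$. Hence

$$\|\widehat M^{\rm lin}_Q(g)-M_Q(g)\|_1=O(\Delta^2).$$

So $P$ is feasible, and every feasible $Q$ satisfies

$$\|Q-P\|\le2\Delta,\qquad\|M_P(g)-M_Q(g)\|_1=O(\Delta^2).\tag{10}$$

*Step 2: a change of coordinates.* By (1), $\|(I-Q)^{-1}\|\le2\gamma^{-2}$. Put $E=(P-Q)(I-Q)^{-1}$, so that $\|E\|=O(\Delta)$.

In the coordinates $y$, the points $Q_l$, $P_l$ and $e_l$ become $S_l$, $S_l+E_l$ and $S_l+e_l$. Write $\mathcal D=L_P-L_Q$. Taylor's formula, with derivatives taken in $y$, gives

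$$\mathcal D(f)=\sum_l\lambda_l\Big[\partial_lf(S_l+E_l)-\partial_lf(S_l)-\int_0^1t\,\nabla^2f(S_l+tE_l)[E_l,E_l]\,dt\Big].\tag{11}$$

Let $\bar y_i=y_i-S_{ii}$. As an affine function of $p$, it has coefficients of $\ell_1$-norm $O(1)$. If $\|w\|_\infty\le1$, then $w\cdot y$ has coefficients of $\ell_\infty$-norm $O(1)$. Since $\mathcal D$ vanishes on affine functions, (10) gives $\mathcal D(f)=O(\Delta^2)$ in two cases: when $f$ is a monomial in $\bar y$ of degree at most four, and when $f=(w\cdot y)\,\bar y_i^2$.

Put $F_{ab}=\lambda_aE_{ab}$. In the first case $f$ involves at most four coordinates, so (11) yields

$$\sum_{a,b}F_{ab}\,\partial_a\partial_bf(S_a)=O(\Delta^2).\tag{12}$$

*Step 3: large errors occur only between nearly equal rows.* Applying (12) to $\bar y_i^2$ and $\bar y_i\bar y_j$ gives

$$F_{ii}=O(\Delta^2),\qquad F_{ij}+F_{ji}=O(\Delta^2).\tag{13}$$

Next take $f=(w\cdot y)\,\bar y_i^2$ in (11), with $w_l=\operatorname{sign}(\sigma_{li}E_{li})$ and $w_i=0$. The $l$-th integral is $O(\Delta|E_{li}|)$. The difference of first derivatives equals $w_l(2\sigma_{li}E_{li}+E_{li}^2)$ for $l\ne i$, and is $O(|E_{ii}|)$ for $l=i$. Therefore

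$$\sum_l|\sigma_{li}E_{li}|=O(\Delta^2).\tag{14}$$

Now let $i,j,l$ be distinct, and put $u=\sigma_{il}$ and $v=\sigma_{jl}$. By (14), both $F_{il}u$ and $F_{jl}v$ are $O(\Delta^2)$. For $f=\bar y_i\bar y_j\bar y_l^2$ and $f=\bar y_i\bar y_j\bar y_l$, the left side of (12) is, respectively,

$$F_{ij}u^2+F_{ji}v^2+2F_{il}u\sigma_{ij}+2F_{jl}v\sigma_{ji}+2F_{ll}\sigma_{li}\sigma_{lj},$$

$$F_{ij}u+F_{ji}v+F_{il}\sigma_{ij}+F_{jl}\sigma_{ji}+F_{li}\sigma_{lj}+F_{lj}\sigma_{li}.$$

By (13), the first expression gives $F_{ij}(u^2-v^2)=O(\Delta^2)$. The second, multiplied by $uv$, gives $F_{ij}\,uv(u-v)=O(\Delta^2)$. Since $(u-v)^3=(u^2-v^2)(u+v)-4uv(u-v)$, we conclude that

$$E_{ij}(S_{il}-S_{jl})^3=O(\Delta^2).$$

By (13) and (14), this also holds for $l\in\{i,j\}$. Write $\rho_{ij}=\|S_i-S_j\|_\infty$. Multiplying by $E_{ij}^2=O(\Delta^2)$ and taking cube roots gives

$$\rho_{ij}|E_{ij}|=O(\Delta^{4/3})\quad\text{for all }i,j.\tag{15}$$

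*Step 4: the cube root.* Apply (11) to $f_{ij}=\bar y_i^3(y_j-S_{ij})$, and write $x=\sigma_{ji}+E_{ji}$. The difference of first derivatives is $x^3-\sigma_{ji}^3$ for $l=j$. It is $3E_{ii}^2E_{ij}=O(\Delta^5)$ for $l=i$, and zero otherwise. At $y=S_l+tE_l$,

$$\nabla^2f_{ij}[E_l,E_l]=6\,\bar y_iE_{li}\,\big[(y_j-S_{ij})E_{li}+\bar y_iE_{lj}\big].$$

We have $|\bar y_iE_{li}|\le|\sigma_{li}E_{li}|+E_{li}^2$, which sums over $l$ to $O(\Delta^2)$ by (14). Also,

$$|y_j-S_{ij}|\le\rho_{li}+O(\Delta),\qquad|\bar y_i|\le\rho_{lj}+|x|+O(\Delta).$$

So by (15), the bracket is $O(\Delta^{4/3}+|x|\Delta)$. Hence

$$\mathcal D(f_{ij})=\lambda_j(x^3-\sigma_{ji}^3)+O(\Delta^{10/3}+|x|\Delta^3).$$

The coefficients of $f_{ij}$ in $p$ have $\ell_1$-norm $O(1)$, so $\hat u_{ij}=\mathcal D(f_{ij})+O(\Delta^{10/3})$. Put $\hat x=\sigma_{ji}+\widehat E_{ji}$ and $\eta=|\hat x-x|$. Then

$$\tfrac18\,\eta\,(\eta^2+x^2)\le|\hat x^3-x^3|=O(\Delta^{10/3}+|x|\Delta^3).$$

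If $|x|\le\Delta^{1/3}$, this gives $\eta^3=O(\Delta^{10/3})$. Otherwise, $\eta^2+x^2\ge2\eta|x|$ gives $\eta^2=O(\Delta^3)$. Together with (13) for the diagonal, we obtain $|\widehat E-E|_\infty=O(\Delta^{10/9})$.

*Step 5: the update.* We have $P=Q+E(I-Q)$ and $\|I-Q\|=O(1)$. So for a suitable $C_1$, the entrywise error before thresholding is at most $C_1\Delta^{10/9}$. Thresholding gives the first two claims. Sparsity then gives $\|P^+-P\|\le2C_1m\Delta^{10/9}\le\Delta/2$. ∎

**Proof of Theorem 1.** Since $m\ge2$, line 2 has $1/\beta=m^{O(1)}$ and $\nu=O(\log m)$. It therefore needs cumulants of order $O(\log m)$ to accuracy $m^{-O(\log m)}$. Line 3 needs cumulants of order at most four to an accuracy $\zeta$ with

$$1/\zeta=O(m^3/\varepsilon^3)+m^{O(1)}.$$

By Lemma 2 and the hypotheses on $n$ and $T$, both requirements hold with probability at least $1-\delta$. We work on this event.

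Lemma 4 gives $\|\widetilde P-P\|\le\Delta_0$. The value of $\zeta$ in line 3 is below $\Gamma^{-4}$, because $\varepsilon'\le m^{-10}$. So Lemma 3 bounds the errors of $\widehat M$ there by $O(m^3\zeta)\le(\varepsilon'/3)^3$, and the same bound holds for $\hat\lambda$.

Every $\Delta$ used in line 4 satisfies $\Delta^{10/9}\ge\varepsilon'/3$. By induction, Lemma 5 therefore applies in every round. After the last round, $\operatorname{supp}\widetilde P\subseteq\operatorname{supp}P$ and $|\widetilde P-P|_\infty\le2C_1\varepsilon'$.

Since $G_{ij}=\lambda_iP_{ij}/\lambda_j$ and $\lambda_j\ge\gamma$, we get $|\widehat G-G|_\infty=O(\varepsilon')\le\varepsilon$. The running time is bounded in Appendix B.1. ∎

**Proof of Theorem 2.** We construct two networks on three nodes whose weights differ by $2t$ and whose count distributions have Kullback–Leibler divergence $O(t^6/T^2)$. All constants in this proof are absolute.

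*The networks.* Let $J$ be the skew-symmetric matrix with $Jv=(v_2-v_3,\ v_3-v_1,\ v_1-v_2)$. For small $|t|$, put

$$G_t=\tfrac16\mathbf 1\mathbf 1^\top+tJ+a\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big),\qquad a=\tfrac12\big(1-\sqrt{1+4t^2}\big),\qquad\mu=\tfrac12\mathbf 1 .$$

Note that $a(1-a)=-t^2$. The entries of $G_t$ lie in $[1/12,1/4]$, and its rows and columns sum to $1/2$. So $\lambda=\mathbf 1$, and Assumption 1 holds.

*The likelihood.* For $\tau=0$ and $\ell=T\mu+Gx$, Good's formula for total progeny reads

$$\Pr\{X=x\}=\det\big(I-\operatorname{diag}(x_i/\ell_i)\,G\big)\prod_i\frac{e^{-\ell_i}\ell_i^{x_i}}{x_i!}.$$

Indeed, the probability is $e^{-\sum_i\ell_i}/\prod_ix_i!$ times the total weight of rooted forests on the labelled events, with root weights $T\mu_i$ and edge weights $G_{ij}$. The matrix-forest theorem and Sylvester's determinant identity evaluate this weight.

Write $x=Tu$, $z=u-\mathbf 1$ and $h=G_tz$. Up to terms free of $t$, the log-probability $\log\mathbb P_t(x)$ equals $TH_1(t,z)+H_2(t,z)$, where

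$$H_1=\sum_i\big[u_i\log(1+h_i)-h_i\big],\qquad H_2=\log\det\Big(I-\operatorname{diag}\Big(\frac{u_i}{1+h_i}\Big)G_t\Big).$$

Put $\Phi_s(t,z)=H_s(t,z)-H_s(-t,z)$ for $s=1,2$.

*The differences are of order $t^3$.* At $t=0$, we have $1+h_i=b:=\frac12+\frac16\mathbf 1^\top u$ for every $i$, and $\partial_th=Ju$. Hence $\partial_tH_1=(u/b-\mathbf 1)^\top Ju=0$.

At $t=0$, the matrix inside the determinant has inverse $I+u\mathbf 1^\top/3$. Its derivative is $-Z$, where

$$Z=\frac{\operatorname{diag}(u)J}{b}-\frac{(u\circ Ju)\mathbf 1^\top}{6b^2}.$$

Skew-symmetry gives $\operatorname{tr}Z=0$ and $\mathbf 1^\top Zu=0$. So $\partial_tH_2=0$ at $t=0$ as well.

For $u\ge0$, each $1+h_i=\frac12+(G_tu)_i$ is a polynomial in the entries of $G_t$ with nonnegative coefficients. By the matrix-forest theorem, so is $e^{H_2}\prod_i(1+h_i)$. These polynomials have degree at most two, and the entries of $G_t$ are bounded below. The first three $t$-derivatives of their logarithms are therefore $O(1)$, uniformly in $u\geq 0$. Since $\Phi_s$ is odd in $t$, Taylor's theorem gives

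$$|\Phi_1|=O\big(|t|^3(1+\|z\|_2)\big),\qquad|\Phi_2|=O(|t|^3).\tag{16}$$

*The differences vanish to high order at $z=0$.* Cyclic shifts of the coordinates preserve $G_t$, while transpositions turn it into $G_{-t}$. So $\Phi_1$ and $\Phi_2$ are alternating functions of $z$, and they have no Taylor terms of degree below three in $z$.

The cubic term of $H_1$ is $-\frac16\sum_i(3z_ih_i^2-2h_i^3)$. Let $v$ be the projection of $z$ orthogonal to $\mathbf 1$, and let $V=(v_1-v_2)(v_2-v_3)(v_3-v_1)$. We have $\sum_iv_i^2(Jv)_i=-V$ and $\sum_i(Jv)_i^3=3V$. The part of the cubic term that is odd in $t$ is therefore

$$-a(1-a)\,t\sum_iv_i^2(Jv)_i+\frac{t^3}{3}\sum_i(Jv)_i^3=tV\big(a(1-a)+t^2\big)=0 .$$

So $\Phi_1$ has no cubic term either.

Both functions are analytic near $(t,z)=(0,0)$ and divisible by $t^3$. Near the origin we thus have

$$|\Phi_1|=O(|t|^3\|z\|_2^4),\qquad|\Phi_2|=O(|t|^3\|z\|_2^3).$$

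By (16), these bounds hold for all $z\ge-\mathbf 1$.

*The divergence.* For positive $A,B$ we have $(A-B)\log(A/B)\le(A+B)\log^2(A/B)$. By (9), $\mathbb E\|z\|_2^8=O(T^{-4})$ and $\mathbb E\|z\|_2^6=O(T^{-3})$ under both laws. Hence

$$\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P_{-t})+\mathrm{KL}(\mathbb P_{-t}\,\|\,\mathbb P_t)\le(\mathbb E_t+\mathbb E_{-t})(T\Phi_1+\Phi_2)^2=O(t^6/T^2).$$

*Fano's inequality.* Take $t=2\varepsilon$. Split the nodes into $D=\lfloor d/3\rfloor\ge16$ triples, and leave any remaining nodes isolated with rate $1/2$. Under hypothesis $s\in[D]$, triple $s$ carries $G_t$ and all other triples carry $G_{-t}$.

Any two hypotheses differ by $4\varepsilon$ in some weight, so the estimator identifies $s$ with probability at least $1/2$. Their divergence over $n$ samples is $O(n\varepsilon^6/T^2)$. Fano's inequality requires this to be at least $\frac12\log D-\log2\ge\frac14\log D$, which proves the theorem. ∎

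## Appendix B: Discussion

### B.1 Computational Complexity

We count arithmetic operations, cube roots and calls to a linear programming solver. Each cumulant is computed only when it is needed. This does not affect the analysis, because the event in Lemma 2 covers all index tuples.

The initial estimate evaluates $\widehat M$ on $d\,m^{O(\log m)}$ monomials. By Lemma 3, each evaluation uses $d\,m^{O(\log m)}$ cumulants and $m^{O(1)}$ linear programs. The factors $m^{O(\log m)}$ are at most $n$ by the hypothesis of Theorem 1.

The refinement evaluates $\widehat M$ on $O(d^3)$ monomials and runs for $O(\log(1/\varepsilon))$ rounds. Each round solves one linear program with $O(d^4)$ variables and constraints, inverts one matrix, and evaluates at most $d^2$ quartic statistics. The total cost is polynomial in $d$ and $n$, with an exponent that does not depend on $m$ or $\gamma$.

### B.2 Windows from a single run

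Suppose that the $n$ windows come from one stationary run and are separated by gaps of length $H$. Clusters that meet exactly one window contribute independent counts to the different windows.

Given its family tree, a cluster has expected recorded diameter at most $2\tau|W|$. By Markov's inequality and Lemma 6, the expected number of events in a given window whose cluster also meets another window is at most

$$\frac{2\tau T}{H}\sum_i\mu_i\,\mathbb E|W^i|^2=O(dT\tau/H).$$

Remove all such clusters. The law of the remaining counts is within $O(ndT\tau/H)$, in total variation, of both the true joint law and the law of $n$ independent samples. So for $H\ge CndT\tau/\delta$, Theorem 1 holds for a single run, with failure probability $2\delta$.
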